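# How to Count by Knowing What You Mean: Common Knowledge under Arbitrary Theories of Synonymy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public announcement logic with Boolean definitions lets agents agree on a sentence whose meaning they do not know. For two agents, we add common knowledge and an operator for understanding, and we let meanings come from an arbitrary class of algebras. The resulting logic can run a Turing machine for as many steps as there are meanings expressible with $k$ words. Hence it has no recursive axiomatization if a fixed number of words can express unboundedly many meanings, whatever the laws of synonymy are. If they can express infinitely many, it is $\Pi^1_1$-hard. When understanding is read as knowing which compounds are synonymous, this is the only new obstacle: the logic is recursively axiomatizable exactly when the number of meanings is bounded for every $k$ and the base logic is recursively axiomatizable. For the stronger reading, knowing the meaning itself, this converse fails. Both readings give 2EXPTIME-complete logics for synonymy as logical equivalence and for finite-valued intensions.

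## 1 Introduction

In *Through the Looking-Glass* [7], Humpty Dumpty ends an argument about birthday presents with the words "There's glory for you!"

> "I don't know what you mean by 'glory,'" Alice said. Humpty Dumpty smiled contemptuously. "Of course you don't—till I tell you. I meant 'there's a nice knock-down argument for you!'"

Although Alice does not understand him, much is common ground between them. It is common knowledge that he knows what he means, that she does not, and that he can explain one expression by others. Ordinary conversations are less extreme, but they rest on similar assumptions. Each speaker is taken to understand her own words, and there are public conventions about how these relate to the words of others.

Gattinger and Wang [10] introduced a logic for such situations. Each world assigns a Boolean definition to each letter, and $P\equiv Q$ says that $P$ and $Q$ unfold to the same formula. They axiomatize public announcement logic (PAL) with this connective. Three things remain outside their system. The agreement in their motivating story is *common knowledge*, for which they have no operator. They propose an operator $Kd$ for *knowing the definition*, and leave its logic open. Finally, their *synonymy* is syntactic identity, which they list as a limitation.

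Is there a complete logic of agreement and understanding for some reasonable notion of synonymy? There are many candidates between syntactic identity and logical equivalence [14]. One might hope that any difficulty comes from a bad choice among them, and disappears once we identify $\neg\neg p$ with $p$, or $p\wedge q$ with $q\wedge p$.

We treat all compositional choices at once. A *theory of meaning* is a class $\mathcal K$ of algebras for $\neg$ and $\wedge$ whose elements can be given classical truth values. Its *growth* $\gamma_{\mathcal K}(k)$ is the supremum of the number of meanings that can be built from $k$ given ones. We use two notions of understanding. One is $Kd$. The other, $Ks$, only asks the agent to know which compounds of some given expressions are synonymous, in the spirit of Dummett's transparency of meaning [9]. For two agents with S5 knowledge we prove the following.

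1. For every $\mathcal K$ and either operator, satisfiability can express that a Turing machine accepts in fewer than $\gamma_{\mathcal K}(k)$ steps (Theorem 1). So the logic is not recursively axiomatizable if some $\gamma_{\mathcal K}(k)$ is infinite, even without announcements.
2. If finitely many meanings generate infinitely many in some member of $\mathcal K$, the logic with announcements is $\Pi^1_1$-hard (Theorem 2). It is $\Pi^1_1$-complete for the semantics of [10], and stays so if we add any finite set of ortholattice laws.
3. The logic is EXPTIME-complete over a finite algebra. It is 2EXPTIME-complete for logical equivalence and for finite-valued intensions, where it meets the bound given by growth (Theorem 3).
4. With $Ks$, the logic is recursively axiomatizable, or decidable, exactly when the growth is finite and the base logic in the language of [10] has the same property (Theorem 4). With $Kd$ this criterion is not sufficient (Theorem 5).

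Thus no compositional theory that makes infinite use of finite means has a recursively axiomatizable logic of agreement and understanding.

The closest earlier work is on knowing values [20, 25, 2]. H. Wang [24] adds a successor function and obtains a decidable logic without common knowledge. Baltag and Smets [3] combine values with common knowledge, and we borrow their device of hypothetical values. (Their decidability theorem is stated with arbitrary function symbols. The formulas of our Theorem 1 can be written in that language, so the statement needs a restriction on the vocabulary. We do not use it.) Description and temporal logics with concrete domains also pass values between neighbouring worlds [18, 8]. It is familiar there that a successor function yields counter machines.

Our difficulty is that an arbitrary algebra comes with no successor function. The idea of manufacturing one comes from logics of programs, where recursive procedures enumerate a finitely generated structure along its "natural chain" [23, 13]; see also [16]. Those procedures have a stack, and their results come from terminating computations. Common knowledge only checks that each claim is supported by further claims, possibly in a circle. With $Ks$, moreover, meanings need not even be preserved from one world to the next. We show that counting survives both weaknesses.

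Section 2 defines the logics. Section 3 constructs numerals in an arbitrary algebra, and Section 4 uses them for the lower bounds. Section 5 contains the converse results, and Section 6 separates the two notions of understanding.

## 2 PAL with Common Knowledge and Understanding

### 2.1 Language, Models, Semantics

Fix a countably infinite set $\mathsf{Prop}$ of letters and two agents $a,b$. We use $i$ for an agent and $\bar\imath$ for the other one.

**Definition 1 (Language).** The Boolean language $\mathcal L_B$ and the full language $\mathcal L$ are given by
$$P::=p\mid\neg P\mid(P\wedge P),$$
$$\varphi::=P\mid P\equiv P\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box_i\varphi\mid[\varphi]\varphi\mid C\varphi\mid Kd_i(\bar P)\mid Ks_i(\bar P),$$
where $\bar P$ is a nonempty tuple from $\mathcal L_B$. The fragment $\mathcal L_{Kd}$ omits $Ks$, and $\mathcal L_{Ks}$ omits $Kd$. The *base language* $\mathcal L_0$ of [10] omits $C$, $Kd$ and $Ks$.

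We write $\Diamond_i$ and $\hat C$ for the duals of $\Box_i$ and $C$, and read $\bar P\equiv\bar Q$ componentwise. The symbol $U$ stands for either $Kd$ or $Ks$.

An *algebra* is a set with a unary operation $\neg$ and a binary operation $\wedge$, subject to no laws. We write $\mathbf 2$ for the two-element Boolean algebra. As in non-Fregean logic [6], sentences denote elements of an algebra, and these in turn have truth values.

**Definition 2 (Models).** A *valuation* of an algebra is a homomorphism to $\mathbf 2$. A *meaning algebra* is an algebra with at least one valuation. A *theory of meaning* is a nonempty class $\mathcal K$ of meaning algebras.

A *model* over $\mathbf M\in\mathcal K$ is a tuple $\mathcal M=(W,R_a,R_b,\mu,\tau)$. Here $W$ is nonempty and the $R_i$ are equivalence relations on it. Each world $w$ has a homomorphism $\mu_w:\mathcal L_B\to\mathbf M$ and a valuation $\tau_w$ of $\mathbf M$.

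For tuples of elements, $\bar c\cong\bar d$ means that $\bar c$ and $\bar d$ satisfy the same equations. Equivalently, $\bar c\mapsto\bar d$ extends to an isomorphism between the subalgebras they generate. A *path* is a finite, possibly empty, sequence of $R_a$- and $R_b$-steps.

**Definition 3 (Semantics).** The Boolean clauses are as usual, and

$$\begin{array}{lcl}
\mathcal M,w\vDash p&\iff&\tau_w\mu_w(p)=1\\
\mathcal M,w\vDash P\equiv Q&\iff&\mu_w(P)=\mu_w(Q)\\
\mathcal M,w\vDash\Box_i\varphi&\iff&\mathcal M,v\vDash\varphi\text{ whenever }wR_iv\\
\mathcal M,w\vDash[\varphi]\psi&\iff&\mathcal M,w\vDash\varphi\text{ implies }\mathcal M|\varphi,w\vDash\psi\\
\mathcal M,w\vDash C\varphi&\iff&\mathcal M,v\vDash\varphi\text{ whenever a path leads from }w\text{ to }v\\
\mathcal M,w\vDash Kd_i(\bar P)&\iff&\mu_w(\bar P)=\mu_v(\bar P)\text{ whenever }wR_iv\\
\mathcal M,w\vDash Ks_i(\bar P)&\iff&\mu_w(\bar P)\cong\mu_v(\bar P)\text{ whenever }wR_iv
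\end{array}$$

where $\mathcal M|\varphi$ is the restriction of $\mathcal M$ to the worlds satisfying $\varphi$.

Clearly $Kd_i(\bar P)$ implies $Ks_i(\bar P)$. We write $\mathrm{Val}_U(\mathcal K)$ and $\mathrm{Val}_0(\mathcal K)$ for the formulas of $\mathcal L_U$ and $\mathcal L_0$ that are valid over $\mathcal K$. We identify a single algebra $\mathbf M$ with the theory $\{\mathbf M\}$. "Recursively axiomatizable" means recursively enumerable (r.e.).

**Definition 4 (Growth).** For $k\geq1$, let $\gamma_{\mathcal K}(k)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of subalgebras generated by $k$-tuples in members of $\mathcal K$. Borrowing the linguists' term, we call $\mathcal K$ *productive* if $\gamma_{\mathcal K}(k)=\infty$ for some $k$.

In algebraic terms, the non-productive theories are the uniformly locally finite ones. Always $\gamma_{\mathcal K}(k)\geq2$, because a valuation separates $c$ from $\neg c$.

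### 2.2 Examples

**Example 1 (Agreeing without understanding).** Let meanings be formulas. Take two worlds which only $b$ can distinguish. In both, $q$ and $r$ mean themselves and are true. In one $p$ means $q$, and in the other it means $r$. Both worlds satisfy $Cp\wedge C\,Kd_b(p)\wedge C\neg Kd_a(p)$. Agent $a$ passes the weak test $Ks_a(p)$, but she fails $Ks_a(p,q)$.

**Example 2 (Definitions modulo laws).** A *law* is an equation valid in $\mathbf 2$. For a set $E$ of laws, let $\mathbf F_E$ be $\mathcal L_B$ modulo the equational consequences of $E$. Let $\mathcal V_E$ be the class of all meaning algebras satisfying $E$, so that $\mathcal V_E$ also allows meaning postulates between primitives. For both theories, $\gamma(k)$ is the number of formulas in $k$ letters modulo $E$. This is at least $2^{2^k}$.

If $E$ holds in all ortholattices, then $\gamma(3)$ is infinite. To see this, put the free lattice on three generators, which is infinite [26], next to its dual. Add a top and a bottom, and let $\neg$ exchange the two copies and the two bounds. The result is an ortholattice with an infinite three-generated subalgebra. So we can adopt commutativity, associativity, idempotence, absorption, double negation and De Morgan's laws, and remain productive.

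**Example 3 (Finite-valued intensions).** Let $\mathcal F$ be a finite set of finite algebras containing $\mathbf 2$. Let $\mathcal K_{\mathcal F}$ consist of the meaning algebras whose elements are separated by homomorphisms into members of $\mathcal F$. A meaning is then a function from situations to finitely many values. The choice $\mathcal F=\{\mathbf 2\}$ gives the nontrivial Boolean algebras. Adding the four-element De Morgan lattice gives the meaning algebras of first-degree entailment [15]. Adding instead the two-element semilattice $\mathbf S$, with $\neg x=x$, pairs truth conditions with a topic.

The original framework is the case $E=\emptyset$. In a model of [10], each world has a valuation $V_w$ of $\mathcal L_B$ and a substitution $\mathsf{def}_w$. Formulas with the same image under $\mathsf{def}_w$ have the same truth value, and letters occurring in an image are fixed by $\mathsf{def}_w$. We interpret $\mathcal L$ there with $\mathsf{def}_w$ for meanings and $V_w$ for truth.

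**Lemma 1.** *On any frame, a formula $\varphi$ is satisfiable in a model of* [10] *iff it is satisfiable over $\mathbf F_\emptyset$.*

*Proof.* In a model of [10], $\mathsf{def}_w$ is idempotent, so $V_w=V_w\circ\mathsf{def}_w$. Take $\mu_w=\mathsf{def}_w$ and $\tau_w=V_w$.

Conversely, let $\rho$ rename $\mathsf{Prop}$ bijectively to the letters outside $\varphi$. Put $\mathsf{def}_w(p)=\rho\mu_w(p)$ for $p$ in $\varphi$, let $\mathsf{def}_w$ fix the other letters, and put $V_w=\tau_w\circ\rho^{-1}\circ\mathsf{def}_w$. Both constraints hold. As $\rho$ is an embedding, the truth value of $\varphi$ is unchanged. ∎

## 3 Numerals

This section is purely algebraic. Fix *parameters* $\bar g=g_1,\dots,g_k$. *Terms* are built from parameters and variables by $\neg$ and $\wedge$. We abbreviate $g_1$ as $0$.

**Definition 5 (Systems).** A *condition* is built from equations $s=t$, inequations $s\neq t$ and relational atoms $H(\bar t)$ by conjunction $\&$, disjunction $\vee$ and existential quantification. An empty disjunction is $0\neq0$.

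A *system* is a finite set of rules $H(\bar x_H)\Rightarrow\beta_H$, one for each of its relation symbols. Here $\bar x_H$ is a tuple of distinct variables containing the free variables of the condition $\beta_H$.

Let $\bar c$ be a $k$-tuple in an algebra $\mathbf B$. A *solution* in $(\mathbf B,\bar c)$ is an interpretation of the relation symbols under which every rule is a universally true implication, with $\bar g$ denoting $\bar c$.

The direction of the arrow matters. Every fact needs a justification, but justifications need not be well-founded.

**Example 4.** One might try to describe the subalgebra generated by $g_1$ with the rule
$$G(y)\Rightarrow y=g_1\ \vee\ \exists u\exists v\,\bigl(G(u)\ \&\ G(v)\ \&\ (y=\neg u\ \vee\ y=u\wedge v)\bigr).$$
If $\wedge$ is idempotent, every element justifies itself, and the whole algebra is a solution.

We avoid this problem by always counting upwards from $0$.

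**Definition 6 (Numerals).** Let $t_1(u,v),\dots,t_m(u,v)$ be the terms $g_1,\dots,g_k,\ \neg u,\ u\wedge v$. The *numerals* of $(\mathbf B,\bar c)$ are defined as follows. Put $e_0=c_1$. Given $e_0,\dots,e_n$, go through the triples $(r,s,j)$ with $r,s\leq n$ and $1\le j\leq m$ in lexicographic order. Let $e_{n+1}$ be the first value $t_j(e_r,e_s)$ outside $\{e_0,\dots,e_n\}$. If there is none, stop.

Let $\mathbf A$ be the subalgebra generated by $\bar c$. The numerals are distinct elements of $\mathbf A$, and the process stops only when they exhaust $\mathbf A$. Hence
$$e_n\text{ exists}\iff n<|A|.$$

The following lemma is the centre of our lower bounds.

**Lemma 2 (Counting).** *There is a system $\Sigma_k$, computable in time polynomial in $k$, with a binary symbol $N$, such that for every $(\mathbf B,\bar c)$:*

*(i) some solution interprets $N$ as the set of all pairs $(e_n,e_{n+1})$;*

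*(ii) in every solution, if $N(d,d')$ holds and at least one of $d,d'$ is a numeral, then $(d,d')=(e_n,e_{n+1})$ for some $n$.*

*Proof.* Abbreviate $u\neq x\ \&\ S(u,z)$ by $S_x(u,z)$. The system has the following rules, where $1\leq j\leq m$.

$$\begin{array}{rcl}
\mathit{Old}(x,u,y)&\Rightarrow&y=u\ \vee\ \exists z\,(S_x(u,z)\ \&\ \mathit{Old}(x,z,y))\\[2pt]
\mathit{New}(x,u,y)&\Rightarrow&y\neq u\ \&\ \bigl(u=x\ \vee\ \exists z\,(S_x(u,z)\ \&\ \mathit{New}(x,z,y))\bigr)\\[2pt]
\mathit{Scan}_j(x,u,v,y)&\Rightarrow&\bigl(y=t_j(u,v)\ \&\ \mathit{New}(x,0,y)\bigr)\\
&&\vee\ \bigl(\mathit{Old}(x,0,t_j(u,v))\ \&\ \mathit{Scan}_{j+1}(x,u,v,y)\bigr)\\[2pt]
\mathit{Scan}_{m+1}(x,u,v,y)&\Rightarrow&\exists z\,\bigl(S_x(v,z)\ \&\ \mathit{Scan}_1(x,u,z,y)\bigr)\\
&&\vee\ \exists z\,\bigl(v=x\ \&\ S_x(u,z)\ \&\ \mathit{Scan}_1(x,z,0,y)\bigr)\\[2pt]
S(x,y)&\Rightarrow&\mathit{Scan}_1(x,0,0,y)\\[2pt]
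N(x,y)&\Rightarrow&S(x,y)\ \&\ \mathit{Old}(y,0,x)
\end{array}$$

For $r,s\leq n$ and $1\le j\leq m+1$, the intended readings are these:

- $\mathit{Old}(e_n,e_r,d)$: $d\in\{e_r,\dots,e_n\}$.
- $\mathit{New}(e_n,e_r,d)$: $d\notin\{e_r,\dots,e_n\}$.
- $\mathit{Scan}_j(e_n,e_r,e_s,d)$: the search of Definition 6, restricted to triples $\geq(r,s,j)$, finds a value outside $\{e_0,\dots,e_n\}$, and the first such value is $d$.

For (i), give these symbols exactly their intended readings, and let both $S$ and $N$ be the successor relation on numerals. The first two rules run through the list $e_r,\dots,e_n$. The third examines one candidate. The fourth moves to $(r,s+1,1)$ if $s<n$, and to $(r+1,0,1)$ if $s=n$ and $r<n$. One of these two cases applies whenever the search still has something to find. The last two rules hold by the definition of $e_{n+1}$.

For (ii), fix any solution. We prove by strong induction on $n<|A|$:
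$$(*_n)\qquad S(e_n,d)\text{ implies that }e_{n+1}\text{ exists and }d=e_{n+1}.$$

Assume $(*_r)$ for all $r<n$. If $r\leq n$ and $S_{e_n}(e_r,z)$ holds, then $e_r\neq e_n$. So $r<n$ and $z=e_{r+1}$. Thus, for $x=e_n$, each step $S_x$ from a numeral in $\{e_0,\dots,e_n\}$ is a true successor step within this set.

Downward induction on $r\leq n$ now shows that $\mathit{Old}(e_n,e_r,d)$ and $\mathit{New}(e_n,e_r,d)$ imply their intended readings. At $r=n$ the recursive disjunct is impossible, and at $r<n$ it refers to $r+1$.

Next, $\mathit{Scan}_j(e_n,e_r,e_s,d)$ implies its intended reading, by downward induction on $(r,s,j)$.

- At $(n,n,m+1)$ both disjuncts of the rule are impossible, so the atom is false.
- At any other triple with $j=m+1$, the rule passes to the next triple.
- For $j\leq m$, either the current candidate is new and equals $d$, or it is old and the rule passes to the next triple.

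The rule for $S$ now gives $(*_n)$.

Finally, suppose $N(d,d')$. If $d'=e_n$, then $\mathit{Old}(e_n,e_0,d)$ holds, so $d$ is a numeral. In either case, therefore, $d=e_r$ for some $r$, and $(*_r)$ gives $d'=e_{r+1}$. ∎

**Example 5.** With one parameter $p$, the numerals in $\mathbf F_\emptyset$ begin with $p,\ \neg p,\ p\wedge p,\ p\wedge\neg p,\ p\wedge(p\wedge p)$. Modulo logical equivalence, the same rules produce $p,\neg p,\bot,\top$ and stop.

## 4 Non-axiomatizability

We now let the agents justify facts to each other. Each agent has a private word for each variable. To justify a fact, she considers it possible that the other agent's words carry the data for the next step.

Fix a system $\Sigma$ and a finite set $X$ containing all variables that we use. Two variables $\ell,\ell'\in X$ are *reserved*: they are never quantified and belong to no $\bar x_H$. We take distinct letters $g_j$ for the parameters, $x^i$ for $x\in X$, and $f_H^i$ for the relation symbols $H$. Let $t^i$ be the term $t$ with every variable $x$ replaced by $x^i$. Let $X^i$ list the letters $x^i$, and put $\mathsf{same}(Y)=\bigwedge_{x\in Y}x^a\equiv x^b$.

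**Definition 7 (Translation).** The translation $\beta^i$ of a condition commutes with conjunction and disjunction, and

$$\begin{array}{rcl}
(s=t)^i&:=&s^i\equiv t^i\\
(s\neq t)^i&:=&\neg(s^i\equiv t^i)\\
(\exists x\,\beta)^i&:=&\Diamond_i\bigl(\mathsf{same}(X\setminus\{x\})\wedge\beta^{\bar\imath}\bigr)\\
H(\bar t)^i&:=&\Diamond_i\bigl(\mathsf{same}(X\setminus\bar x_H)\wedge\bar x_H^{\bar\imath}\equiv\bar t^{\,i}\wedge f_H^{\bar\imath}\bigr).
\end{array}$$

We also define

$$\begin{array}{rcl}
\mathsf{Base}_U(\Sigma)&:=&C\bigwedge_i\Bigl(U_i(\bar g,X^i)\wedge\bigwedge_H(f_H^i\to\beta_H^i)\Bigr)\\[3pt]
\mathsf{Link}&:=&N(\ell,\ell')^a\wedge N(\ell,\ell')^b\wedge\bigvee_{x,y\in\{\ell,\ell'\}}x^a\equiv y^b\\[3pt]
\mathsf{Zero}&:=&\ell^a\equiv g_1.
\end{array}$$

The last two formulas are used when $\Sigma\supseteq\Sigma_k$. They will certify that an element is a numeral, by a chain of overlapping pairs as in the consecutive numbers puzzle.

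First we turn solutions into models. Take a solution in $(\mathbf M,\bar c)$, where $\mathbf M$ is a meaning algebra. Let $W$ be a nonempty set of pairs $(\sigma_a,\sigma_b)$ of assignments $X\to M$. Call $W$ *closed* if, for every $(\sigma_a,\sigma_b)\in W$ and each $i$, it contains all pairs whose two components agree with $\sigma_i$ on $\ell$ and $\ell'$.

Define a model $\mathcal N_W$ on $W$ as follows. Two worlds are $R_i$-related iff they have the same $\sigma_i$. All worlds have one fixed valuation. The letter $g_j$ means $c_j$, and $x^i$ means $\sigma_i(x)$. The letter $f_H^i$ means $c_1$ or $\neg c_1$, chosen so that it is true iff $H(\sigma_i(\bar x_H))$ holds. All other letters mean $c_1$.

**Lemma 3.** *(i) If $W$ is closed, then $\beta^i$ is true at $(\sigma_a,\sigma_b)$ in $\mathcal N_W$ iff $\beta$ holds under $\sigma_i$. Hence $\mathsf{Base}_{Kd}(\Sigma)$ is true throughout $\mathcal N_W$.*

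*(ii) Suppose $N$ is the successor relation on numerals. Let $W_{\rm all}$ be the set of all pairs. Let $W_{\rm link}$ contain those with $\sigma_i(\ell,\ell')=(e_{n_i},e_{n_i+1})$ for both $i$, where $|n_a-n_b|\leq1$. Both sets are closed, $\mathsf{Link}$ defines $W_{\rm link}$ in $\mathcal N_{W_{\rm all}}$, and $\mathsf{Link}\wedge\hat C\,\mathsf{Zero}$ is true throughout $\mathcal N_{W_{\rm link}}$.*

*Proof.* For (i) we use induction on $\beta$. A witness for $(\exists x\,\beta)^i$ is a world with $i$-component $\sigma_i$ whose other component is an $x$-variant of $\sigma_i$ satisfying $\beta$. By closedness, every $x$-variant is available. Likewise, a witness for $H(\bar t)^i$ is the world whose other component results from $\sigma_i$ by assigning the values of $\bar t$ to $\bar x_H$, provided $H$ holds of these values. The other cases are immediate. The formula $Kd_i(\bar g,X^i)$ holds by the definition of $R_i$, and the implications in $\mathsf{Base}$ hold because we have a solution.

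In (ii), closedness is clear, and the claims about $\mathsf{Link}$ follow from (i). If $n_a>0$, an $R_a$-step within $W_{\rm link}$ can set $n_b$ to $n_a-1$. An $R_b$-step can then set $n_a$ to this value. Repeating this, we reach $\mathsf{Zero}$. ∎

For the converse we assume only $Ks$. Meanings may then change along $R_i$, so we look for a solution in a larger algebra.

Every algebra $\mathbf M$ is a subalgebra of some $\mathbf B$ with the following property: each embedding of a finitely generated subalgebra of $\mathbf M$ into $\mathbf B$ extends to an embedding of $\mathbf M$ into $\mathbf B$. This is the usual amalgamation argument. Start with $\mathbf B_0=\mathbf M$. For each embedding $h:\mathbf D\to\mathbf B_n$ of such a subalgebra, add a fresh copy of $M\setminus D$ and extend $h$ onto it. Define the operations on the range of the extended $h$ so that it is a homomorphism. There is no conflict: a tuple from this range either lies in $h(D)$, or contains an element belonging to no other range. Define the remaining values arbitrarily to get $\mathbf B_{n+1}$, and let $\mathbf B=\bigcup_n\mathbf B_n$. We do not need $\mathbf B$ to be in $\mathcal K$, since Lemma 2 holds in all algebras.

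Now let $\mathcal M,w_0\vDash\mathsf{Base}_{Ks}(\Sigma)$ over $\mathbf M$, and put $\bar c=\mu_{w_0}(\bar g)$. The numerals of $(\mathbf B,\bar c)$ are those of $(\mathbf M,\bar c)$.

A *view* is a pair $(w,h)$ where $w$ is reachable from $w_0$ and $h:\mathbf M\to\mathbf B$ is an embedding with $h\mu_w(\bar g)=\bar c$. For example, $(w_0,\mathrm{id})$ is a view. A view determines two assignments $\sigma_i(x)=h\mu_w(x^i)$. Interpret $H$ in $\mathbf B$ as the set of all tuples $\sigma_i(\bar x_H)$, taken over all views $(w,h)$ and agents $i$ with $w\vDash f_H^i$.

**Lemma 4.** *Let $(w,h)$ be a view.*

*(i) If $wR_iv$, there is a view $(v,h')$ with the same $\sigma_i$.*

*(ii) If $w\vDash\beta^i$, then $\beta$ holds under $\sigma_i$. Hence the interpretation above is a solution of $\Sigma$.*

*(iii) Suppose $\Sigma\supseteq\Sigma_k$. If a path consisting of $\mathsf{Link}$-worlds leads from $w$ to a $\mathsf{Zero}$-world, then $\sigma_i(\ell)$ and $\sigma_i(\ell')$ are numerals for both $i$.*

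*If $w_0\vDash\mathsf{Base}_{Kd}(\Sigma)$, all this also holds with $\mathbf B=\mathbf M$ and identity embeddings only.*

*Proof.* (i) Since $w\vDash Ks_i(\bar g,X^i)$, the map $\mu_v(\bar g,X^i)\mapsto\mu_w(\bar g,X^i)$ extends to an isomorphism $\theta$ of finitely generated subalgebras. Extend $h\theta$ to an embedding $h'$ of $\mathbf M$. Under $Kd$, the map $\theta$ is the identity and we can take $h'=h$.

(ii) Use induction on $\beta$, for all views and both agents. Equations and inequations are preserved because $h$ is an embedding. For $\exists x\,\beta$, apply (i) to a witness of the diamond. In the resulting view, $\sigma_{\bar\imath}$ is an $x$-variant of $\sigma_i$, and it satisfies $\beta$ by the induction hypothesis. For $H(\bar t)$, the same step gives a view whose world satisfies $f_H^{\bar\imath}$, and in which $\sigma_{\bar\imath}(\bar x_H)$ is the value of $\bar t$ under $\sigma_i$. So this value is in $H$. The rules hold because every reachable world satisfies $f_H^i\to\beta_H^i$.

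(iii) Lift the path to a sequence of views by (i). In each of them, the pairs $\sigma_a(\ell,\ell')$ and $\sigma_b(\ell,\ell')$ belong to $N$ and share an entry. By Lemma 2(ii), either all four entries are numerals or none is. Consecutive views have a pair in common, and the last view has the entry $e_0$. ∎

Our Turing machines are deterministic, with one tape that is infinite to the right. They accept by entering an accepting state on cell $0$, and a halted configuration repeats forever.

**Theorem 1 (Simulation).** *Fix a Turing machine $\mathsf T$ and $U\in\{Kd,Ks\}$. From an input $\eta$ and $k\geq1$ one can compute, in time polynomial in $|\eta|+k$, an announcement-free $\varphi\in\mathcal L_U$ such that for every theory of meaning $\mathcal K$,*
$$\varphi\text{ is satisfiable over }\mathcal K\iff\mathsf T\text{ accepts }\eta\text{ in fewer than }\gamma_{\mathcal K}(k)\text{ steps}.$$

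*Proof.* The *content* of a cell is its symbol, together with the state if the head is there. The next content of a cell $r>0$ is a function $F$ of the contents of cells $r-1,r,r+1$. For cell $0$ it is a function $F_0$ of the contents of cells $0,1$.

Let $\mathit{ge}_j(u)$ be the condition
$$\exists z_0\cdots\exists z_j\,\bigl(N(z_0,z_1)\ \&\cdots\&\ N(z_{j-1},z_j)\ \&\ z_j=u\bigr),$$
and let $\mathit{is}_j(u)$ be the same with the extra conjunct $z_0=0$. By Lemma 2(ii), in any solution of $\Sigma_k$, $\mathit{ge}_j(e_r)$ implies $r\geq j$ and $\mathit{is}_j(e_r)$ implies $r=j$. The converses hold in the solution of Lemma 2(i).

Let $\mathit{init}_\delta(u)$ be the disjunction of the $\mathit{is}_j(u)$ for which $j\leq|\eta|$ and cell $j$ initially has content $\delta$. If $\delta$ is the plain blank, add the disjunct $\mathit{ge}_{|\eta|+1}(u)$. Let $\Sigma$ extend $\Sigma_k$ by one rule for each content $\delta$:
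$$\mathit{Cell}_\delta(x,u)\Rightarrow\bigl(x=0\ \&\ \mathit{init}_\delta(u)\bigr)\vee\exists y\exists u^+\bigl(N(y,x)\ \&\ N(u,u^+)\ \&\ (\mathit{edge}_\delta\vee\mathit{inner}_\delta)\bigr).$$
Here $\mathit{edge}_\delta$ is
$$u=0\ \&\bigvee_{F_0(\delta_2,\delta_3)=\delta}\bigl(\mathit{Cell}_{\delta_2}(y,u)\ \&\ \mathit{Cell}_{\delta_3}(y,u^+)\bigr),$$
and $\mathit{inner}_\delta$ is
$$\exists u^-\Bigl(N(u^-,u)\ \&\bigvee_{F(\delta_1,\delta_2,\delta_3)=\delta}\bigl(\mathit{Cell}_{\delta_1}(y,u^-)\ \&\ \mathit{Cell}_{\delta_2}(y,u)\ \&\ \mathit{Cell}_{\delta_3}(y,u^+)\bigr)\Bigr).$$
Put
$$\varphi:=\mathsf{Base}_U(\Sigma)\wedge C\,\mathsf{Link}\wedge\hat C\,\mathsf{Zero}\wedge\bigvee_{\delta\text{ accepting}}\mathit{Cell}_\delta(\ell',0)^a.$$
This formula can be computed in polynomial time.

Suppose $\mathsf T$ has accepted at time $n<\gamma_{\mathcal K}(k)$. Since $\gamma_{\mathcal K}(k)\geq2$, we may assume $n\geq1$. Choose $\mathbf M\in\mathcal K$ and $\bar c$ generating more than $n$ elements. Extend the solution of Lemma 2(i) by letting $\mathit{Cell}_\delta$ consist of the pairs $(e_s,e_r)$ such that $s+r\leq n$ and cell $r$ has content $\delta$ at time $s$. This is a solution of $\Sigma$, since the rule for $(s,r)$ with $s>0$ only refers to time $s-1$ and to cells up to $r+1$. By Lemma 3, $\varphi$ is true at any world of $\mathcal N_{W_{\rm link}}$ with $n_a=n-1$.

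Conversely, let $\varphi$ be true at $w_0$ in a model over $\mathcal K$, and take the solution given by Lemma 4. By induction on $s$, using Lemma 2(ii), $\mathit{Cell}_\delta(e_s,e_r)$ implies that cell $r$ has content $\delta$ at time $s$. In the view $(w_0,\mathrm{id})$, Lemma 4(iii) gives $\sigma_a(\ell')=e_n$ for some $n$. Since this numeral exists, $n<\gamma_{\mathcal K}(k)$. By Lemma 4(ii), $\mathit{Cell}_\delta(e_n,e_0)$ holds for an accepting $\delta$. So $\mathsf T$ has accepted at time $n$. ∎

**Corollary 1.** *If $\mathcal K$ is productive, then $\mathrm{Val}_U(\mathcal K)$ is not r.e., and neither is its announcement-free part. If $\gamma_{\mathcal K}(k)\geq2^{2^k}$ for all $k$, then $\mathrm{Val}_U(\mathcal K)$ is 2EXPTIME-hard. The latter applies to every $\mathbf F_E$, $\mathcal V_E$ and $\mathcal K_{\mathcal F}$.*

*Proof.* For the first claim, fix $k$ with $\gamma_{\mathcal K}(k)=\infty$ and let $\mathsf T$ be universal. Then $\neg\varphi$ is valid iff $\mathsf T$ does not accept $\eta$. For the second, let $k$ be a suitable polynomial in $|\eta|$, and use that 2EXPTIME is closed under complement. Note that $\mathcal K_{\mathcal F}$ contains the free Boolean algebras. ∎

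With one announcement we can certify numerals everywhere in the model, and this gives a much stronger bound.

**Theorem 2.** *If some member of $\mathcal K$ has an infinite finitely generated subalgebra, then $\mathrm{Val}_U(\mathcal K)$ is $\Pi^1_1$-hard. If moreover $\mathcal K$ is $\mathbf F_E$ or $\mathcal V_E$ for an r.e. set $E$ of laws, it is $\Pi^1_1$-complete.*

*Proof.* A *guessing machine* has finitely many states and finitely many counters $\bar x$. Each transition acts on one counter $x_j$. It increments it, decrements it if it is positive, tests that it is zero, or overwrites it with an arbitrary natural number.

It is $\Sigma^1_1$-hard to decide whether such a machine has an infinite run from its initial state $q_0$ with all counters zero (cf. [1]). Indeed, every $\Sigma^1_1$ set reduces to the existence of an infinite branch in a uniformly recursive family of trees on $\mathbb N$ [22]. A machine can store a node, guess a child, block if that child is outside the tree, and repeat.

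Fix $k$ such that some $k$-tuple in a member of $\mathcal K$ generates an infinite subalgebra. Given a machine, let $\Sigma$ extend $\Sigma_k$ by the trivial rule $\mathit{Num}(x)\Rightarrow x=x$ and the rules
$$\mathit{Run}_q(\bar x)\Rightarrow\bigvee_{\text{transitions }q\to q'}\exists y\,\bigl(\alpha\ \&\ \mathit{Run}_{q'}(\bar x[y/x_j])\bigr).\tag{1}$$
For the four kinds of transition, $\alpha$ is respectively
$$N(x_j,y),\qquad N(y,x_j),\qquad x_j=0\ \&\ y=0,\qquad\mathit{Num}(y).$$
Let $\varphi$ be the conjunction of $\mathsf{Base}_U(\Sigma)$, $\mathit{Run}_{q_0}(0,\dots,0)^a$, and
$$C\,[\mathsf{Link}]\,\hat C\,\mathsf{Zero},\tag{2}$$
$$C\bigwedge_i\Bigl(f^i_{\mathit{Num}}\to\Diamond_i\bigl(\ell^{\bar\imath}\equiv x^i\wedge\Diamond_{\bar\imath}\mathsf{Link}\bigr)\Bigr).\tag{3}$$

Suppose there is an infinite run. Choose $(\mathbf M,\bar c)$ with infinitely many numerals, and extend the solution of Lemma 2(i). Let $\mathit{Num}$ be the set of numerals, and let $\mathit{Run}_q$ code by numerals the configurations in state $q$ from which an infinite run starts. Consider $\mathcal N_{W_{\rm all}}$. Lemma 3 gives every conjunct except (3). For (3), let $\sigma_i(x)=e_n$. An $R_i$-step can change the other component to an assignment $\rho$ with $\rho(\ell,\ell')=(e_n,e_{n+1})$. An $R_{\bar\imath}$-step then leads to $(\rho,\rho)\in W_{\rm link}$.

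Conversely, take a model of $\varphi$ and the solution from Lemma 4. Let $d\in\mathit{Num}$. By (3) and two applications of Lemma 4(i), there is a view whose world satisfies $\mathsf{Link}$ and in which one of the assignments sends $\ell$ to $d$. By (2), a path of $\mathsf{Link}$-worlds leads from there to a $\mathsf{Zero}$-world. So $d$ is a numeral by Lemma 4(iii).

Together with Lemma 2(ii), this shows that every tuple of numerals in some $\mathit{Run}_q$ is justified in (1) by a tuple of numerals coding a successor configuration. Starting from $\mathit{Run}_{q_0}(e_0,\dots,e_0)$, we get an infinite run.

For the upper bound, regard models as two-sorted structures of worlds and meanings. Every formula translates into $L_{\omega_1\omega}$. By the Löwenheim–Skolem theorem, a satisfiable formula has a countable model, in which we can keep all of $\mathbf F_E$ if that is the algebra. It is an arithmetical condition that a set of numbers codes such a model together with a truth table obeying Definition 3. So satisfiability is $\Sigma^1_1$. ∎

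The satisfying models in both reductions are S5 models of $Kd$, while the converse directions use only $Ks$ and no property of the relations. Hence the lower bounds hold for every class of frames containing the S5 frames, including the arbitrary frames of [10]. They also hold for every operator of understanding that follows from $Kd$ and implies $Ks$.

## 5 Decidability

We now show that the doubly exponential bound of Corollary 1 is attained. The proof combines relativized common knowledge [5, 17], hypothetical values [3] and type elimination [21]. Its last step is the passage from pairwise to global consistency on trees, known from database theory [4].

**Theorem 3.** *In each of $\mathcal L$, $\mathcal L_{Kd}$ and $\mathcal L_{Ks}$, validity is*

*(i) EXPTIME-complete over any finite meaning algebra;*

*(ii) 2EXPTIME-complete over any theory $\mathcal K_{\mathcal F}$ of finite-valued intensions;*

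*(iii) 2EXPTIME-complete over $\mathcal L_B$ modulo logical equivalence.*

*Proof.* Hardness in (ii) and (iii) is Corollary 1. In (i) it is inherited from two-agent S5 with common knowledge [12], since the meanings $c$ and $\neg c$ realize both truth values. We give the algorithm for (ii) and adapt it afterwards.

*Step 1: removing announcements and understanding.* We use two auxiliary constructs. The atom $\bar P\cong\bar Q$ is true at $w$ iff $\mu_w(\bar P)\cong\mu_w(\bar Q)$. The formula $C(\chi,\psi)$ is true at $w$ iff every path from $w$ all of whose worlds satisfy $\chi$, including $w$, ends in a $\psi$-world.

Define a translation $\psi^\chi$ that fixes atoms, commutes with the Boolean connectives, and satisfies

$$\begin{array}{rclcrcl}
(\Box_i\psi)^\chi&=&\Box_i(\chi\to\psi^\chi)&\quad&Kd_i(\bar P)^\chi&=&\Box_i(\chi\to\bar P\equiv\bar q)\\
(C\psi)^\chi&=&C(\chi,\psi^\chi)&&Ks_i(\bar P)^\chi&=&\Box_i(\chi\to\bar P\cong\bar q)\\
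([\xi]\psi)^\chi&=&\xi^\chi\to\psi^{\chi\wedge\xi^\chi}.
\end{array}$$

Each occurrence of $U_i(\bar P)$ gets its own fresh letters $\bar q$, said to be *owned* by $i$. It also gets the *side formula* $\Diamond_i\chi\to\Diamond_i(\chi\wedge\bar P\equiv\bar q)$. Call a model *proper* if letters owned by $i$ have constant meaning on each $R_i$-class.

Consider a proper model in which the side formulas hold everywhere. At any $\chi$-world, $\psi^\chi$ holds iff $\psi$ holds in the restriction to $\chi$. This follows by induction on $\psi$. For $U_i(\bar P)$, note that $\bar q$ names the meaning of $\bar P$ at one $\chi$-world of the class, and that $=$ and $\cong$ are equivalence relations.

Conversely, any model can be made proper, with true side formulas, by choosing such a world in each class that has one. We make these choices in the order in which the translation introduces the letters. Hence $\varphi$ is satisfiable iff
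$$\varphi^*:=\varphi^\top\wedge C\Bigl(\top,\bigwedge\text{side formulas}\Bigr)$$
has a proper model. Each occurrence of a subformula is translated once, so $\varphi^*$ has linearly many letters and distinct subformulas. Let $Y$ be its set of letters, and $Y_i$ the set of those owned by $i$.

*Step 2: eliminating types.* A *profile* consists of a set $\Pi_{\mathbf G}\subseteq G^Y$ for each $\mathbf G\in\mathcal F$, and a distinguished member of $\Pi_{\mathbf 2}$. A world $w$ has the profile
$$\Pi_{\mathbf G}=\{h\mu_w{\restriction}Y\mid h:\mathbf M\to\mathbf G\text{ a homomorphism}\},$$
with $\tau_w\mu_w{\restriction}Y$ distinguished.

A profile decides all atoms. The distinguished member decides the letters. The atom $P\equiv Q$ holds iff $P$ and $Q$ agree under all members of all $\Pi_{\mathbf G}$. To decide $\bar P\cong\bar Q$, evaluate both tuples in the finite algebra $\prod_{\mathbf G}\mathbf G^{\Pi_{\mathbf G}}$. Then check whether the pairs of corresponding values generate the graph of an injective function in its square. All this takes doubly exponential time.

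Two profiles are *$i$-compatible* if, for each $\mathbf G$, their sets $\Pi_{\mathbf G}$ have the same projection to $Y_i$. In a proper model, $R_i$-related worlds have $i$-compatible profiles.

Consider the subformulas of $\varphi^*$, together with $\Box_iC(\chi,\psi)$ for each subformula $C(\chi,\psi)$. A *type* is a profile with a set of these formulas such that:

- the set agrees with the profile on atoms and respects the Boolean connectives;
- if it contains $\Box_i\psi$, it contains $\psi$;
- if it contains $\chi$ and $C(\chi,\psi)$, it contains $\psi$ and both formulas $\Box_iC(\chi,\psi)$.

Put $\Gamma\sim_i\Delta$ if the types have $i$-compatible profiles and the same $\Box_i$-formulas. Repeatedly delete any type that lacks a witness among the remaining types. If $\Gamma$ omits $\Box_i\psi$, it needs some $\Delta\sim_i\Gamma$ that omits $\psi$. If it omits $C(\chi,\psi)$, it needs a path of types containing $\chi$ from $\Gamma$ to a type that omits $\psi$.

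Types realized in a proper model are never deleted. The surviving types form an S5 structure. By induction on formulas, each surviving type satisfies exactly the formulas it contains, with atoms evaluated by its profile. The procedure takes time polynomial in the number of types, which is doubly exponential.

*Step 3: supplying meanings.* Suppose a type $\Gamma_0$ containing $\varphi^*$ survives. As worlds take the sequences $\Gamma_0\sim_{i_1}\Gamma_1\sim_{i_2}\cdots\sim_{i_n}\Gamma_n$ of surviving types in which the agents alternate. They form a tree. Let $R_i$ be the equivalence relation generated by its $i$-edges. Sending a sequence to its last type is a bounded morphism, so it only remains to realize the atoms in a proper model.

A *$\mathbf G$-thread* $\pi$ chooses $\pi_w\in\Pi_{\mathbf G}(w)$ for every world $w$, so that the ends of each $i$-edge agree on $Y_i$. By compatibility, a choice at one end of an edge can be matched at the other. Since the worlds form a tree, every member of every $\Pi_{\mathbf G}(w)$ lies on a thread.

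Let $\mathbf M$ be the product with one factor $\mathbf G$ for each $\mathbf G$-thread, over all $\mathbf G\in\mathcal F$. Put $\mu_w(p)=(\pi_w(p))_\pi$ for $p\in Y$, and treat other letters like some fixed letter of $Y$. Let $\tau_w$ be the projection to a $\mathbf 2$-thread through the distinguished member at $w$. This is a proper model over $\mathcal K_{\mathcal F}$. The equations over $Y$ true at $w$ are exactly those true under all members of its profile. So all atoms have the prescribed values, and $\varphi^*$ is satisfied. This proves (ii).

For (iii), take $\mathcal F=\{\mathbf 2\}$. The model just built has countably many worlds, so its meanings generate a countable nontrivial Boolean algebra. Such an algebra embeds into the countable free Boolean algebra, and its valuations extend. Hence this free algebra has the same logic as $\mathcal K_{\{\mathbf 2\}}$.

For (i), let a profile be an assignment $Y\to M$ together with a valuation of $\mathbf M$. Call two profiles $i$-compatible if they agree on $Y_i$. There are now exponentially many types, and the surviving types already form a proper model. ∎

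For $Ks$ we can handle every non-productive theory. We first show that common knowledge alone adds no obstacle to decidability or axiomatizability. If $\varphi$ contains neither $Kd$ nor $Ks$, its *atoms* are its letters and its subformulas $P\equiv Q$. A *state* is a conjunction that contains each atom or its negation.

**Lemma 5.** *Given $\varphi$ without $Kd$ and $Ks$, one can compute a finite list of nonempty sets $Z$ of states with the following property. For every $\mathcal K$, the formula $\varphi$ is satisfiable over $\mathcal K$ iff $\bigwedge_{\zeta\in Z}\Diamond_a\zeta$ is satisfiable over $\mathcal K$ for some $Z$ on the list.*

*Proof.* Read the atoms as independent letters, and list $Z$ if $\varphi\wedge C\bigvee Z$ then has an ordinary S5 model. This is decidable by Theorem 3(i) for $\mathbf 2$.

Given a model of $\varphi$ over $\mathcal K$, let $Z$ be the set of states realized in it. Then $Z$ is listed, and making $R_a$ universal satisfies all the diamonds.

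Conversely, a model of the diamonds provides one algebra in $\mathcal K$ and, for each $\zeta\in Z$, a pair $(\mu,\tau)$ over it that realizes $\zeta$. Attach these pairs to the worlds of a connected ordinary model of $\varphi\wedge C\bigvee Z$, according to their states. ∎

**Theorem 4 (Characterization).** *Let $\mathcal K$ be any theory of meaning. Then $\mathrm{Val}_{Ks}(\mathcal K)$ is r.e. iff $\mathcal K$ is not productive and $\mathrm{Val}_0(\mathcal K)$ is r.e. The same holds with "decidable" in place of "r.e." on both sides.*

*Proof.* Necessity follows from Corollary 1 and $\mathcal L_0\subseteq\mathcal L_{Ks}$.

For sufficiency, fix $k$, and let $T_n$ be the set of Boolean formulas of depth at most $n$ in $p_1,\dots,p_k$. At any tuple, the sets of values of $T_0\subseteq T_1\subseteq\cdots$ grow strictly until they stabilize. Hence
$$\bigwedge_{t\in T_{n+1}}\ \bigvee_{s\in T_n}t\equiv s$$
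is valid for $n=\gamma_{\mathcal K}(k)$. By enumerating $\mathrm{Val}_0(\mathcal K)$, we find from $k$ some $n$ for which it is valid.

Suppose two $k$-tuples $\bar c,\bar d$ in a member of $\mathcal K$ satisfy the same equations between members of $T_{n+1}$. Then $s(\bar c)\mapsto s(\bar d)$, for $s\in T_n$, is a well-defined bijection between the generated subalgebras, and it preserves both operations. So $\bar c\cong\bar d$. It follows that $Ks_i(\bar P)$ is equivalent over $\mathcal K$ to the finite conjunction of the formulas
$$(\varepsilon\to\Box_i\varepsilon)\wedge(\neg\varepsilon\to\Box_i\neg\varepsilon),$$
where $\varepsilon$ ranges over $s(\bar P)\equiv t(\bar P)$ with $s,t\in T_{n+1}$.

Models over $\mathcal K$ are closed under restriction, so this replacement is also correct under announcements. Thus $Ks$ can be eliminated effectively. By Lemma 5, the validity of the resulting formula is equivalent to the validity of finitely many computable formulas of $\mathcal L_0$. ∎

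For two natural families of theories, nothing lies between decidability and $\Pi^1_1$-hardness.

**Corollary 2 (Dichotomies).**

*(i) Let $\mathbf M$ be a finitely generated meaning algebra. Then $\mathrm{Val}_U(\mathbf M)$ is EXPTIME-complete if $\mathbf M$ is finite, and $\Pi^1_1$-hard otherwise.*

*(ii) Let $E$ be a finite set of laws. Then $\mathrm{Val}_{Ks}(\mathcal V_E)$ is decidable if for every $k$ there are only finitely many formulas in $k$ letters modulo $E$. Otherwise it is $\Pi^1_1$-complete.*

*Proof.* Part (i) and the second half of (ii) follow from Theorems 2 and 3. For the rest, by Theorem 4 and Lemma 5, it suffices to decide whether finitely many given states can be realized over one algebra in $\mathcal V_E$. This is the satisfiability of a first-order sentence, so the negative instances are r.e. In a positive instance, the finitely many relevant meanings generate a finite subalgebra that still realizes the states. Since finite algebras can be tested for $E$, the positive instances are r.e. too. ∎

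## 6 Knowing Synonyms and Knowing Definitions

The two operators have so far given the same lower bounds. However, $Kd$ can also count primitives that lie outside any fixed finitely generated subalgebra.

Let $E^*$ consist of the equations between compound formulas that are logically equivalent and contain the same letters. This is a topic-sensitive synonymy in which a primitive differs from every compound. For example, $\neg p$ is synonymous with $\neg\neg\neg p$, but $p$ is not synonymous with $\neg\neg p$.

**Theorem 5.** *Over both $\mathbf F_\emptyset$ and $\mathbf F_{E^*}$, already the announcement-free part of $\mathrm{Val}_{Kd}$ is $\Pi^1_1$-complete. Yet $\mathbf F_{E^*}$ is not productive, and $\mathrm{Val}_{Ks}(\mathbf F_{E^*})$ is decidable.*

*Proof.* In each of the two algebras we give a map $\nu$ to $\mathbb N$, elements $d_n$, and conditions $\mathit{zero}$ and $\mathit{succ}$ without relation symbols, such that:

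- $\mathit{zero}(x)$ implies $\nu(x)=0$, and $\mathit{succ}(x,y)$ implies $\nu(y)=\nu(x)+1$;
- $\mathit{zero}(d_0)$ and all $\mathit{succ}(d_n,d_{n+1})$ hold.

In $\mathbf F_\emptyset$, let $\nu$ count leading negations and put $d_n=\neg^n(p\wedge p)$. Take $\exists z\,(x=z\wedge z)$ for $\mathit{zero}(x)$, and $y=\neg x$ for $\mathit{succ}(x,y)$.

In $\mathbf F_{E^*}$, let $\nu(x)+1$ be the number of distinct letters in $x$. Put $d_0=p_0$ and $d_{n+1}=d_n\wedge p_{n+1}$. The inequation $z\neq\neg\neg z$ says that $z$ is a letter, and $x\wedge\neg x=y\wedge\neg y$ says that $x$ and $y$ contain the same letters. So take $x\neq\neg\neg x$ for $\mathit{zero}(x)$, and let $\mathit{succ}(x,y)$ be
$$\exists z\,\bigl(z\neq\neg\neg z\ \ \&\ \ y=x\wedge z\ \ \&\ \ x\wedge\neg x\neq y\wedge\neg y\bigr).$$

Given a guessing machine, let $\Sigma$ consist of the rules (1), with one unused parameter, where $\alpha$ is now respectively
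$$\mathit{succ}(x_j,y),\qquad\mathit{succ}(y,x_j),\qquad\mathit{zero}(x_j)\ \&\ y=x_j,\qquad y=y.$$
Consider the formula
$$\mathsf{Base}_{Kd}(\Sigma)\wedge\bigl(\exists y\,(\mathit{zero}(y)\ \&\ \mathit{Run}_{q_0}(y,\dots,y))\bigr)^a.$$
An infinite run, coded by the $d_n$, gives a model by Lemma 3(i). Conversely, by the last sentence of Lemma 4, a model gives a solution in the algebra itself. Following its justifications and applying $\nu$, we get an infinite run. The upper bound is proved as in Theorem 2.

Let $\mathbf Z$ be the algebra on $\{0,1\}$ in which both operations are constantly $0$. Apart from the trivial equations $p=p$, the set $E^*$ is exactly the equational theory of $\mathbf G=\mathbf 2\times\mathbf S\times\mathbf Z$. So the formulas in $k$ letters modulo $E^*$ form a computable finite algebra, namely that of the $k$-ary term functions of $\mathbf G$. In particular, $\mathbf F_{E^*}$ is not productive.

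By Theorem 4 and Lemma 5, it remains to decide whether a single state is realizable over $\mathbf F_{E^*}$. Suppose $(\mu,\tau)$ realizes a state with $r$ negated equations. Choose homomorphisms $h_1,\dots,h_r:\mathbf F_{E^*}\to\mathbf G$ that separate the corresponding pairs of meanings. Classify the letters by their values under $\tau,h_1,\dots,h_r$, and let the endomorphism $\epsilon$ send each letter to a fixed representative of its class. Then $\tau\epsilon=\tau$ and $h_j\epsilon=h_j$, so $(\epsilon\mu,\tau)$ also realizes the state. Its meanings use at most $2\cdot8^r$ letters, so a finite search suffices. ∎

## 7 Conclusion and Future Work

We extended PAL with Boolean definitions by common knowledge and understanding, and let the notion of synonymy vary. Two agents who commonly know that each understands her own words can count through the meanings those words express. This needs no assumption about synonymy beyond compositionality and classical truth values. The table shows the resulting complexity of validity in some cases.

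| Meanings | With $Ks$ | With $Kd$ |
|---|---|---|
| a finite algebra | EXPTIME-complete | EXPTIME-complete |
| formulas modulo logical equivalence | 2EXPTIME-complete | 2EXPTIME-complete |
| finite-valued intensions | 2EXPTIME-complete | 2EXPTIME-complete |
| formulas modulo $E^*$ | decidable | $\Pi^1_1$-complete |
| formulas, as in [10], or modulo finitely many ortholattice laws | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| any productive theory | not r.e. | not r.e. |

Other logics of meaning avoid our lower bounds by omitting one of the ingredients. Halpern and Kets [11] give each agent her own valuation, and Naumov and Ros [19] axiomatize a modality of comprehension. Neither language has a connective for synonymy. Our negative results all use common knowledge, so they say nothing against axiomatizing $Kd$ without it.

Two questions remain. First, for $Kd$ we have no exact criterion covering all non-productive theories, and Theorem 5 shows that the criterion for $Ks$ will not do. Natural test cases are formulas modulo first-degree entailment, and formulas modulo sameness of truth conditions and letters. Theorem 3 covers the corresponding classes of intensions, but it does not cover these single free algebras.

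Second, all our definitions are Boolean. Definitions that mention what agents know, as suggested in [10], would make the truth value of a meaning depend on the surrounding model. We do not know which of the decidable cases survive this change.

## References

1. K. R. Apt and G. D. Plotkin (1986). Countable nondeterminism and random assignment. *Journal of the ACM* 33.
2. A. Baltag (2016). To know is to know the value of a variable. *Advances in Modal Logic* 11.
3. A. Baltag and S. Smets (2025). Group knowledge of hypothetical values. arXiv:2511.22379.
4. C. Beeri, R. Fagin, D. Maier and M. Yannakakis (1983). On the desirability of acyclic database schemes. *Journal of the ACM* 30.
5. J. van Benthem, J. van Eijck and B. Kooi (2006). Logics of communication and change. *Information and Computation* 204.
6. S. L. Bloom and R. Suszko (1972). Investigations into the sentential calculus with identity. *Notre Dame Journal of Formal Logic* 13.
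7. L. Carroll (1871). *Through the Looking-Glass*, Chapter 6. Macmillan.
8. S. Demri and K. Quaas (2023). Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. arXiv:2302.05327.
9. M. Dummett (1978). *Truth and Other Enigmas*. Duckworth.
10. M. Gattinger and Y. Wang (2019). How to agree without understanding each other: public announcement logic with Boolean definitions. *TARK 2019*.
11. J. Y. Halpern and W. Kets (2014). A logic for reasoning about ambiguity. *Artificial Intelligence* 209.
12. J. Y. Halpern and Y. Moses (1992). A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54.
13. D. Harel, D. Kozen and J. Tiuryn (2000). *Dynamic Logic*. MIT Press.
14. L. Hornischer (2020). Logics of synonymy. *Journal of Philosophical Logic* 49.
15. J. A. Kalman (1958). Lattices with involution. *Transactions of the AMS* 87.
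16. R. J. Lipton (1977). A necessary and sufficient condition for the existence of Hoare logics. *FOCS 1977*.
17. C. Lutz (2006). Complexity and succinctness of public announcement logic. *AAMAS 2006*.
18. C. Lutz and M. Miličić (2007). A tableau algorithm for description logics with concrete domains and general TBoxes. *Journal of Automated Reasoning* 38.
19. P. Naumov and K. Ros (2021). Comprehension and knowledge. *AAAI 2021*.
20. J. Plaza (1989). Logics of public communications. Reprinted in *Synthese* 158 (2007).
21. V. R. Pratt (1979). Models of program logics. *FOCS 1979*.
22. H. Rogers (1967). *Theory of Recursive Functions and Effective Computability*, Chapter 16. McGraw-Hill.
23. P. Urzyczyn (1983). A necessary and sufficient condition in order that a Herbrand interpretation be expressive relative to recursive programs. *Information and Control* 56.
24. H. Wang (2026). Knowing-value logic with successor arithmetic. arXiv:2606.31891.
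25. Y. Wang and J. Fan (2013). Knowing that, knowing what, and public communication: public announcement logic with Kv operators. *IJCAI 2013*.
26. P. M. Whitman (1942). Free lattices II. *Annals of Mathematics* 43.
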